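\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sprod}[2]{\langle #1,#2\rangle}

\title{Rough kernel hedging from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the representer theorem for rough
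kernel hedging of Mu\c{c}a Cirone and Salvi \cite{MCS}, for all the convex
losses they consider. We add a random endowment to the hedger's position and
apply the Hahn--Banach theorem to the optimal cost. This produces an explicit
strategy together with one inequality. Testing the inequality on trading gains
shows that the strategy is the unique minimizer, and testing it on indicator
functions gives the optimality conditions. The proof uses no weak compactness,
subdifferential calculus or convex conjugates. It also needs no local
compactness of the data space and no separability of the space of strategies.
\end{abstract}

\section{Introduction}

When a claim cannot be replicated, its seller chooses a loss function and looks
for the trading strategy with the smallest expected loss. Data-driven methods
carry out this search within a flexible class of strategies, such as neural
networks \cite{deep} or linear functionals of the signature \cite{LNP}.

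Mu\c{c}a Cirone and Salvi \cite{MCS} search in the reproducing kernel Hilbert
space (RKHS) of an operator-valued kernel, with prices modelled as rough paths.
Their main result \cite[Theorem 5]{MCS} characterizes the regularized optimal
hedge as an average of features weighted by subgradients of the loss. The loss
need not be differentiable, and the law of the data need not be finitely
supported. They first write trading gains as inner products
\cite[Theorem 4]{MCS}, and then obtain the characterization by citing the
representer theorem of De Vito, Rosasco, Caponnetto, Piana and Verri
\cite[Theorem 2]{DeVito}.

We know of two routes to that theorem. The first, taken in \cite{DeVito} and
\cite[Chapter 5]{SC} and extended to Banach spaces in \cite{CSV}, computes the
subdifferential of the objective. It relies on the continuity of the risk on
$L^p$, the sum and chain rules for subdifferentials, and the description of the
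subdifferential of an integral functional. The second, which is the closest to
ours, is that of Salzo and Suykens \cite[Theorem 3.1]{SS}, who treat losses of
the form $L(y-t)$ on separable Banach spaces of features. It applies the
Fenchel--Rockafellar duality theorem and identifies the conjugate and the
subdifferential of the risk. On both routes the existence of a minimizer is a
separate matter, usually settled by coercivity, weak compactness and weak lower
semicontinuity. For finitely supported laws, orthogonal projection shows that
the minimizer lies in the span of the features; \cite{DHM} has recently used
this for hedging with learned kernels. For a general law, projection yields
neither an integral representation nor its weights.

\paragraph{Contributions.}
We prove \cite[Theorem 5]{MCS} in full, together with existence and uniqueness
of the minimizer, by constructing the weights first and the strategy from them.
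All the assertions about the minimizer then follow from two substitutions in a
single inequality, \eqref{eq:key} below. The tools are the Hahn--Banach theorem,
the Riesz representation theorems and Fatou's lemma. None of the results of
convex analysis listed above is invoked, and the compactness argument
disappears.

The individual devices are classical. Supporting a perturbed value function is
Rockafellar's approach to duality \cite{Rock}, \cite[Chapter III]{ET}, and is a
standard way to prove the Fenchel--Rockafellar theorem. Reading the slope as a
marginal price is an idea of Davis \cite{Davis}. Recovering a primal solution
from a dual one is familiar from support vector machines, and testing on
indicators is the usual way to localize an integral inequality. What we
contribute is their arrangement into a direct proof that bypasses the general
theory.

\paragraph{Outline of the paper.}
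Section \ref{sec:quad} shows the idea for the quadratic loss, where it is an
explicit computation. Section \ref{sec:general}, which does not depend on it,
states and proves the general theorem. Appendix \ref{app:tools} states the
textbook results we use. Appendix \ref{app:feature} constructs the rough
integrals, so that no result of \cite{MCS} is assumed.

\section{Motivating Example - The Quadratic Loss}\label{sec:quad}

Let $\pi\in L^2$ be a payoff, $\pi_0\in\R$ the initial capital and
$y=\pi-\pi_0$. Suppose that the strategies form a Hilbert space $\cH$ and that
the trading gain of $F\in\cH$ is $PF$, for a bounded linear map
$P:\cH\to L^2$. Given $\lambda>0$, we wish to minimize
\[
  J(F)=\E[(PF-y)^2]+\tfrac{\lambda}{2}\norm{F}^2 .
\]
Since $PP^*$ is a positive operator, we may define $\alpha\in L^2$ and then
$F^*\in\cH$ by
\[
  \big(\tfrac12 \mathrm{Id}+\tfrac1\lambda PP^*\big)\alpha=-y,
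  \qquad F^*=-\tfrac1\lambda P^*\alpha .
\]
These are the formulas of \cite[Theorem 1]{MCS}. They give $\alpha=2(PF^*-y)$.
If the hedger receives an additional endowment $u\in L^2$, expanding the square
shows that the cost of $F^*$ becomes
\begin{equation}\label{eq:quad}
  \E[(PF^*+u-y)^2]+\tfrac{\lambda}{2}\norm{F^*}^2\;\ge\;J(F^*)+\E[\alpha u].
\end{equation}
Take for $u$ a trading gain $PG$. Then $\E[\alpha u]=-\lambda\sprod{F^*}{G}$,
and \eqref{eq:quad} rearranges to
$J(F^*+G)\ge J(F^*)+\frac\lambda2\norm{G}^2$. So $F^*$ is the unique minimizer.

For a general loss there is no linear equation to solve for $\alpha$. However,
\eqref{eq:quad} suggests another description: $\E[\alpha u]$ is the marginal
effect of the endowment $u$ on the optimal cost. We will use this to
\emph{define} $\alpha$, which can be done before a minimizer is known to exist.

\section{The General Theorem}\label{sec:general}

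\subsection{Setting}

The data $x$ range over a measurable space $\cX$. Fix a horizon $T>0$ and an
exponent $\gamma\in(0,1)$, and let $N=\lfloor 1/\gamma\rfloor$. As in
\cite[Section 4.1]{MCS}, the model has three components.
\begin{enumerate}[label=\roman*.]
\item \emph{Information.} Each $x$ determines a continuous path
$\psi(x):[0,T]\to\mathcal G$ in a topological vector space. The set of
histories is $\cS=\bigcup_{t\in[0,T]}C^0([0,t];\mathcal G)$.
\item \emph{Prices.} Each $x$ determines a $\gamma$-H\"older rough path
$\bxi(x)=(\xi^0,\dots,\xi^N)$ over a finite-dimensional Euclidean space, which
we identify with $\R^d$. Thus $\xi^0=1$, $\xi^k_{s,t}\in(\R^d)^{\otimes k}$,
$|\xi^k_{s,t}|\le C|t-s|^{k\gamma}$, and Chen's relation
$\xi^k_{s,t}=\sum_{j=0}^k\xi^{k-j}_{s,r}\otimes\xi^j_{r,t}$ holds for
$s\le r\le t$.
\item \emph{Strategies.} These are the elements $F:\cS\to\R^d$ of the RKHS
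$\cH_K$ of a kernel $K:\cS\times\cS\to\cL(\R^d)$. For $h\in\cS$ and $z\in\R^d$,
the function $K(h,\cdot)z$ belongs to $\cH_K$, and
$\sprod{F}{K(h,\cdot)z}=\sprod{F(h)}{z}_{\R^d}$.
\end{enumerate}
Inner products without a subscript are those of $\cH_K$.

\subsection{The Feature Map}

To give a meaning to trading gains we assume throughout, as in
\cite[Theorem 4]{MCS}, that the kernel is \emph{controlled} by the prices. That
is, for each $x$ we are given paths
$K^m:[0,T]\to\cL((\R^d)^{\otimes(m+1)};\cH_K)$, $0\le m<N$, with
$K^0_t=K(\psi(x)|_{[0,t]},\cdot)$, whose remainders
\begin{equation}\label{eq:controlled}
  \rho^m_{s,t}:=K^m_t-\sum_{k=0}^{N-1-m}K^{m+k}_s[\xi^k_{s,t}\otimes\cdot\,]
  \qquad\text{satisfy}\qquad
  \norm{\rho^m_{s,t}}\le C|t-s|^{(N-m)\gamma}.
\end{equation}
The constants $C$ may depend on $x$.

\begin{proposition}\label{prop:feature}
For each $x\in\cX$ the rough integral
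$\Phi_x=\int_0^TK(\psi(x)|_{[0,t]},\cdot)\D\bxi(x)_t$ exists in $\cH_K$. For
every $F\in\cH_K$ the path $t\mapsto F(\psi(x)|_{[0,t]})$ is controlled, with
lift $(\sprod{F}{K^m[\cdot]})_{m<N}$, and
\begin{equation}\label{eq:gain}
  \int_0^T\sprod{F(\psi(x)|_{[0,t]})}{\D\bxi(x)_t}_{\R^d}=\sprod{F}{\Phi_x}.
\end{equation}
\end{proposition}

\begin{proof}
See Appendix \ref{app:feature}.
\end{proof}

We write $\cK_\Phi(x,x')=\sprod{\Phi_x}{\Phi_{x'}}$, and we let
$\cH_\Phi\subseteq\cH_K$ be the closed linear span of the $\Phi_x$.

\subsection{The Optimization Problem - Statement}

Let $Y$ be a measurable space and $\mu$ a probability measure on $\cX\times Y$.
Expectations and Lebesgue spaces refer to $\mu$. Fix $p\in[1,\infty)$, and let
$q\in(1,\infty]$ be the conjugate exponent.

\begin{definition}
A \emph{$p$-loss} is a measurable function $V:\R\times Y\to[0,\infty)$, convex
in its first variable, such that $V(t,y)\le a(y)+b|t|^p$ for some
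$\mu$-integrable $a\ge0$ and some constant $b\ge0$. We write
$c\in\partial_1V(w,y)$ if $V(w+t,y)\ge V(w,y)+ct$ for all $t\in\R$.
\end{definition}

Each $V(\cdot,y)$ is a finite convex function on $\R$, hence continuous.

\begin{theorem}[Representer theorem]\label{thm:main}
Suppose that $\cK_\Phi$ is measurable on $\cX\times\cX$ and that
$\E[\cK_\Phi(x,x)^{p/2}]<\infty$. Let $V$ be a $p$-loss, let $\lambda>0$, and set
\[
  J(F)=\E\Big[V\Big(\int_0^T\sprod{F(\psi(x)|_{[0,t]})}{\D\bxi(x)_t}_{\R^d},
  \,y\Big)\Big]+\frac\lambda2\norm{F}^2 .
\]
\begin{enumerate}[label=(\roman*)]
\item $J$ has exactly one minimizer $F^*$ over $\cH_K$. It lies in $\cH_\Phi$,
so it is also the only minimizer over $\cH_\Phi$.
\item An element $F\in\cH_\Phi$ equals $F^*$ if and only if there is
$\alpha\in L^q$ such that
\begin{align}
  \alpha(x,y)&\in\partial_1V(\sprod{F}{\Phi_x},y)
  &&\text{for $\mu$-a.e.\ }(x,y),\label{eq:subgrad}\\
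  \sprod{F}{\Phi_x}&=-\frac1\lambda\int\cK_\Phi(x,x')\,\alpha(x',y')\D\mu(x',y')
  &&\text{for all }x\in\cX.\label{eq:repr}
\end{align}
\item For any such $\alpha$, any history $h\in\cS$ and any $z\in\R^d$,
\[
  \sprod{F^*(h)}{z}_{\R^d}=-\frac1\lambda\,\E\Big[\alpha(x,y)
  \int_0^T\sprod{K(h,\psi(x)|_{[0,t]})z}{\D\bxi(x)_t}_{\R^d}\Big].
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem 5 of \cite{MCS} assumes in addition that $\cX$ is locally compact and
second countable and that $Y$ is a closed subset of $\R$. Local compactness
rules out the usual path spaces, as noted in \cite[Remark 3]{MCS}. Here $\cX$
may be the whole space of rough paths.
\end{remark}

\begin{remark}
We have corrected some misprints. In \cite[Theorem 5]{MCS} the penalty is
printed as $\frac\lambda2\norm{F}$, although the norm is squared in
\cite[Equation (9)]{MCS} and in \cite{DeVito}. The square is necessary. With a
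single data point, $d=T=1$, $\xi^1_{s,t}=t-s$ and $K\equiv1$, we have $\cH_K=\R$
and $\Phi_x=1$. For $V(t,y)=(t-1)^2$ and $\lambda=4$, conditions
\eqref{eq:subgrad}--\eqref{eq:repr} give $F=1/3$, whereas $(F-1)^2+2|F|$ is
minimized at $0$. We also read the growth exponent of a $p$-loss as $p$, the
exponent $1/p$ in the remainder bounds as the H\"older exponent, the upper limit
of the time integrals as $T$, and $\alpha^*(x')$ as $\alpha^*(x',y)$.
\end{remark}

\subsection{The Optimization Problem - Proof}

We first put the statement in the notation of Section \ref{sec:quad}. Write
$PG(x,y)=\sprod{G}{\Phi_x}$ for the gain of $G\in\cH_K$. This function is
measurable when $G$ is a finite combination of features, hence for
$G\in\cH_\Phi$ by pointwise limits, and it vanishes for $G\perp\cH_\Phi$. Since
$|PG|\le\norm{G}\,\cK_\Phi(x,x)^{1/2}$, the map $P:\cH_K\to L^p$ is bounded. So
each $\alpha\in L^q$ determines a vector $P^*\alpha\in\cH_K$ by
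\begin{equation}\label{eq:adjoint}
  \sprod{P^*\alpha}{G}=\E[\alpha\,PG]\qquad(G\in\cH_K).
\end{equation}
Taking $G\perp\cH_\Phi$ shows that $P^*\alpha\in\cH_\Phi$. Taking $G=\Phi_x$
shows that \eqref{eq:repr} says that $F+\frac1\lambda P^*\alpha$ is orthogonal
to every feature. For $F\in\cH_\Phi$, therefore, \eqref{eq:repr} means
$F=-\frac1\lambda P^*\alpha$. Finally, by \eqref{eq:gain},
\[
  J(F)=R(PF)+\tfrac\lambda2\norm{F}^2,
  \qquad\text{where } R(w):=\E[V(w(x,y),y)]\text{ for } w\in L^p.
\]

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The inequality.} The optimal cost with an endowment $u\in L^p$ is
\[
  v(u)=\inf_{F\in\cH_K}\big\{R(PF+u)+\tfrac\lambda2\norm{F}^2\big\}.
\]
The expression in braces is jointly convex in $(F,u)$, so $v$ is convex. The
choice $F=0$ gives $0\le v(u)\le\E[a]+b\norm{u}_p^p$. By the Hahn--Banach
theorem there is a linear functional $\ell$ on $L^p$ with $v\ge v(0)+\ell$. On
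the unit ball we have $\pm\ell(u)\le v(\pm u)\le\E[a]+b$, so
$\ell(u)=\E[\alpha u]$ for some $\alpha\in L^q$. \emph{Define}
$F^*=-\frac1\lambda P^*\alpha\in\cH_\Phi$. As $F^*$ competes in the infimum
defining $v(u)$,
\begin{equation}\label{eq:key}
  R(PF^*+u)+\tfrac\lambda2\norm{F^*}^2\;\ge\;v(0)+\E[\alpha u]
  \qquad\text{for all }u\in L^p. \tag{$\star$}
\end{equation}

\emph{Testing on gains.} Take $u=PG$. Then $\E[\alpha u]=-\lambda\sprod{F^*}{G}$
by \eqref{eq:adjoint}, and \eqref{eq:key} rearranges to
\begin{equation}\label{eq:growth}
  J(F^*+G)\ge v(0)+\tfrac\lambda2\norm{G}^2\qquad(G\in\cH_K).
\end{equation}
Since $v(0)=\inf J$, there are $G_n$ with $J(F^*+G_n)\to v(0)$. By
\eqref{eq:growth}, $\norm{G_n}\to0$, so $PG_n\to0$ pointwise, and Fatou's lemma
gives $J(F^*)\le v(0)$. Thus $F^*$ is a minimizer, and by \eqref{eq:growth} it
is the only one. This proves (i).

\emph{Testing on indicators.} For $t\in\R$ consider the integrable function
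\[
  D_t=V(PF^*+t,y)-V(PF^*,y)-\alpha t ,
\]
and take $u=t\,\mathbf 1_{\{D_t<0\}}$. Since $v(0)=J(F^*)$, inequality
\eqref{eq:key} reads $\E[D_t\mathbf 1_{\{D_t<0\}}]\ge0$, so $D_t\ge0$ almost
everywhere. Outside a single null set this holds for all rational $t$, and then
by continuity for all real $t$. This is \eqref{eq:subgrad} for $F^*$, while
\eqref{eq:repr} holds by the definition of $F^*$.

\emph{The converse and the formula.} Now let $(F,\alpha)\in\cH_\Phi\times L^q$
be any pair satisfying \eqref{eq:subgrad} and \eqref{eq:repr}, so that
$F=-\frac1\lambda P^*\alpha$. Integrating the subgradient inequality gives, for
every $G\in\cH_K$,
\[
  J(F+G)\ge R(PF)+\E[\alpha\,PG]+\tfrac\lambda2\norm{F+G}^2
  =J(F)+\tfrac\lambda2\norm{G}^2 .
\]
Hence $F=F^*$, which completes (ii). For (iii), take $G=K(h,\cdot)z$ in
\eqref{eq:adjoint}, and use the reproducing property on the left and
\eqref{eq:gain} on the right.
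\end{proof}

\section{Conclusion}

The weights in the representer theorem measure the marginal effect of a random
endowment on the optimal cost. They exist because that cost is convex and
bounded on the unit ball, whether or not it is known to be attained. Once they
are available, the optimal hedge can be written down and checked by expanding a
square. The same lines cover smooth and nonsmooth losses, $p=1$ and $p>1$, and
empirical and general laws.

\appendix

\section{Functional Analysis Primer}\label{app:tools}

Besides elementary integration and Hilbert space theory, the proof uses two
textbook facts; see for instance \cite[Chapters 5 and 6]{Folland}.
\begin{enumerate}[label=\roman*.]
\item \emph{Riesz representation.} On a probability space, with
$1\le p<\infty$, every bounded linear functional on $L^p$ has the form
$u\mapsto\E[\alpha u]$ with $\alpha\in L^q$. On a Hilbert space, every bounded
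linear functional is the inner product with a vector.
\item \emph{Hahn--Banach.} If $v$ is a real-valued convex function on a real
vector space, there is a linear functional $\ell$ with $\ell\le v-v(0)$.
\end{enumerate}
The second fact is often stated only for sublinear functions. To obtain the form
above, apply that version to $\sigma(u)=\lim_{t\downarrow0}(v(tu)-v(0))/t$. The
quotient is monotone in $t$, and for $0<t\le1$ it lies between $v(0)-v(-u)$ and
$v(u)-v(0)$. So $\sigma$ is finite, convex and positively homogeneous, hence
sublinear, and $\sigma\le v-v(0)$.

\section{Construction of the Feature Map}\label{app:feature}

This appendix is standard. The integral is Gubinelli's \cite{Gub} (see also
\cite[Chapter 4]{FH}), its convergence is proved by Young's point-removal
argument \cite{Young}, and the pairing with $F$ is the argument of
\cite[Theorem 4]{MCS}.

\begin{proof}[Proof of Proposition \ref{prop:feature}]
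Fix $x$ and set $A_{s,t}=\sum_{m<N}K^m_s[\xi^{m+1}_{s,t}]\in\cH_K$. By
definition, $\Phi_x$ is the limit of $A(\cP)=\sum_{[s,t]\in\cP}A_{s,t}$ as the
mesh $|\cP|$ of the partition $\cP$ of $[0,T]$ tends to zero. For $s\le r\le t$,
Chen's relation gives
\[
  A_{s,r}+A_{r,t}-A_{s,t}=\sum_{m<N}\rho^m_{s,r}[\xi^{m+1}_{r,t}].
\]
By \eqref{eq:controlled}, this has norm at most $C_1|t-s|^\theta$, where
$\theta=(N+1)\gamma>1$.

A partition of $[s,t]$ with $n\ge1$ interior points has an interior point whose
two neighbours are at most $2(t-s)/n$ apart. Removing it changes the sum by at
most $C_1(2(t-s)/n)^\theta$. Removing all interior points in this way shows that
the sum is within $C_2|t-s|^\theta$ of $A_{s,t}$, where
$C_2=2^\theta C_1\sum_{n\ge1} n^{-\theta}$. Consequently, refining a partition
$\cP$ of $[0,T]$ changes $A(\cP)$ by at most $C_2T|\cP|^{\theta-1}$. Any two
partitions have a common refinement, so the sums $A(\cP)$ are Cauchy as
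$|\cP|\to0$, and $\Phi_x$ exists.

Now apply the bounded functional $\sprod{F}{\cdot}$. By the reproducing
property, $\sprod{F}{K^0_t[z]}=\sprod{F(\psi(x)|_{[0,t]})}{z}_{\R^d}$. The paths
$\sprod{F}{K^m[\cdot]}$ have remainders $\sprod{F}{\rho^m[\cdot]}$, so they form
a controlled lift of $t\mapsto F(\psi(x)|_{[0,t]})$. The sums defining its rough
integral are $\sprod{F}{A(\cP)}$, and these converge to $\sprod{F}{\Phi_x}$.
\end{proof}

\end{document}
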